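# Locally Private k-Means Clustering with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, the additive error of Euclidean $k$-means ($p=2$) and $k$-median ($p=1$) under pure local differential privacy. Consider $n\ge 2k$ points in the unit ball of $\mathbb R^d$, where $k\ge2$, $d\ge3$ and $0<\varepsilon\le\ln(n/d)$. The least additive error compatible with a finite multiplicative error is
$$\Theta\Big(k^{-p/d}\cdot\min\Big\{n,\ k\sqrt{nd}\cdot\frac{e^{\varepsilon/2}}{e^\varepsilon-1}\Big\}\Big).$$
For $k$-means, a two-round polynomial-time protocol attains this bound. Its multiplicative error is $O(\log k)$ in general, and $O(1)$ when $d$ is bounded or $d\ge k^{\Omega(1)}$. Compared with earlier bounds, ours has no logarithmic factors, is sublinear in $k$ in fixed dimension, and decays exponentially for large $\varepsilon$. The lower bound holds for fully interactive protocols.

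**Keywords:** local differential privacy, k-means, k-median, minimax error.

## 1. Introduction

Given points $S=(x_1,\dots,x_n)$ in the unit ball of $\mathbb R^d$, the $k$-means problem asks for $k$ centers minimizing the sum of squared distances from the points to their nearest centers. Omitting the squares gives $k$-median. Under *local differential privacy* (LDP), each point belongs to a different user, and the server sees only randomized messages. An LDP algorithm can guarantee only a cost of the form $\gamma\cdot\mathrm{OPT}+\Delta$. We call $\gamma$ the multiplicative error and $\Delta$ the additive error.

Improving on Nissim and Stemmer (2018) and Kaplan and Stemmer (2018), Stemmer (2021) obtained $\gamma=O(1)$ and $\Delta=\tilde O(k\sqrt d\,n^{1/2+a}/\varepsilon)$ for every constant $a>0$. He also proved that $\Delta=\Omega(\sqrt n)$. Chang, Ghazi, Kumar and Manurangsi (2021) and Chaturvedi, Jones and Nguyen (2022) replaced the factor $n^a$ by a power of $k$ times $\mathrm{polylog}(n)$. Dupré la Tour, Henzinger and Saulpic (2024) refined the one-round result. These works leave the optimal error open, even as a function of $n$ alone.

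We determine it as a function of $n,k,d$ and $\varepsilon$ together. Write
$$\nu=\sqrt n\cdot\frac{e^{\varepsilon/2}}{e^\varepsilon-1},\qquad h=\min\{d,\log_2k\}.$$
Thus $\nu=\Theta(\sqrt n/\varepsilon)$ for $\varepsilon\le1$, and $\nu=\Theta(\sqrt{n/e^\varepsilon})$ for $\varepsilon\ge1$.

| Reference | Rounds | Multiplicative error | Additive error |
|---|---|---|---|
| Stemmer | $O(1)$ | $O_a(1)$ | $\tilde O(k\sqrt d\,n^{1/2+a}/\varepsilon)$ |
| Chaturvedi et al. | 4 | $O_a(1)$ | $\tilde O(k^{1+a}\sqrt{nd}/\varepsilon)$ |
| Chang et al. | 1 | $(1+\alpha)\kappa$ | $\tilde O(k^{O_\alpha(1)}\sqrt{nd}/\varepsilon)$ |
| Dupré la Tour et al., Table 1 | 1 | $(1+\alpha)\kappa$ | $\tilde O((k^{O_\alpha(1)}+k\sqrt d)\sqrt n/\varepsilon)$ |
| Theorem 4.9 | 2 | $O(h)$ | $O(k^{1-2/d}\sqrt d\,\nu)$ |
| Theorem 4.9 | 2 | $O(1/a)$ | $O_a(k^{1-2/d}(k^a+\sqrt d)\,\nu)$ |
| Theorem 5.2, fixed $d$ | 1 | $(1+\alpha)\kappa$ | $O_{\alpha,d}(k^{1-2/d}\nu)$ |
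| Theorem 5.2, $\varepsilon\le1$ | 2 | $(1+\alpha)\kappa$ | $O((k^{O_\alpha(1)}+k\sqrt d)\,\nu)$ |
| Theorem 6.2 | any | any | $\Omega(k^{-2/d}\min\{n,k\sqrt d\,\nu\})$ |

*Table 1: LDP $k$-means. Here $\kappa$ is the ratio of a non-private algorithm, $a,\alpha\in(0,1)$ are constants, and $\tilde O$ hides polylogarithmic factors. The first two rows use $(\varepsilon,\delta)$-LDP. Our results are for pure $\varepsilon$-LDP.*

### 1.1 Existing Techniques

The earlier algorithms search for dense regions at about $\log n$ scales. They typically turn these regions into a weighted set of candidate centers, which is then clustered without privacy. Three losses arise in their analyses.

First, all scales get the same share of the privacy budget, and all counts must be accurate simultaneously. This produces the powers of $\log n$.

Second, a miscounted or missed point is generally charged at the diameter of the ball. This produces a factor of at least $k$, although $k$ centers can cover the whole ball with radius $O(k^{-1/d})$.

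Third, each user splits $\varepsilon$ among many messages. For large $\varepsilon$, even halving the budget multiplies $\nu$ by about $e^{\varepsilon/4}$.

### 1.2 Our Contributions

In our main protocol, every user speaks at most once, about one random scale. The scale is drawn from a distribution concentrated around $k^{-1/d}$. Coarser scales have few cells, and mistakes at finer scales are cheap, so the errors form a convergent series. We also dispense with simultaneous accuracy, and instead pay for the expected amount by which counts exceed their tolerance.

With such sampling we rely on large counts only up to a constant factor, so we cannot subtract them to obtain weights. We use a *covering objective* instead: every heavy cell charges a penalty if no center is nearby. This objective is a nonnegative combination of counts, and a known rounding method optimizes it. A new property of ball carving then bounds the cost of the points in light cells.

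**Theorem 1.1 (informal).** *There is a polynomial-time $\varepsilon$-LDP protocol whose output $K$ satisfies, with probability $0.9$ and for all $\lambda\ge1$,*
$$\mathrm{cost}_S(K)\le O(\lambda^{p/2})\cdot\mathrm{OPT}_S+O\Big(k^{1-p/d}\big(\sqrt d+2^{h/\lambda}\sqrt h\big)\,\nu\Big).$$

Taking $\lambda=2/a$ improves the theorems of Stemmer and of Chaturvedi et al. at constant multiplicative error. Taking $\lambda=h$ gives additive error $O(k^{1-p/d}\sqrt d\,\nu)$. A constant $\lambda$ gives the same error when $d$ is bounded or $d\ge k^{\Omega(1)}$. For example, $k$-means in $\mathbb R^3$ with $\varepsilon\le1$ has additive error $O(k^{1/3}\sqrt n/\varepsilon)$. Section 5 gives variants with nearly the non-private ratio.

**Theorem 1.2 (informal).** *Every $\varepsilon$-LDP protocol with finite multiplicative error has additive error $\Omega(k^{-p/d}\min\{n,k\sqrt d\,\nu\})$.*

We do not determine the best multiplicative error at which the optimal additive error can be reached in intermediate dimensions. Also, in high dimension we use more than the single round of Chang et al.

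### 1.3 Related Work

Our randomizers adapt the local hashing of Wang et al. (2017) and the hyperplane mechanism of Duchi, Jordan and Wainwright (2018). Uneven budgets across scales were used by Cormode et al. (2012) and by He, Vershynin and Zhu (2023).

Ball carving goes back to Charikar et al. (1998) and Andoni and Indyk (2006), and Chaturvedi et al. use it as a hash function. Counting nearby cells through a volume ratio follows the consistent hashing of Czumaj et al. (2022). The rounding of our covering objective is due to Bajpai, Chakrabarty, Chekuri and Negahbani (2021). Clustering a random projection and then averaging in the original space is standard; see Ghazi, Kumar and Manurangsi (2020).

## 2. Preliminaries

We write $\mathcal B(y,r)$ for a closed ball, $\mathcal B$ for the unit ball, and $t_+=\max\{t,0\}$. Fix $p\in\{1,2\}$ and let
$$\mathrm{cost}_S(C)=\sum_i\mathrm{dist}(x_i,C)^p,\qquad \mathrm{OPT}_S=\min_{|C|\le k}\mathrm{cost}_S(C).$$
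Let $C^*\subseteq\mathcal B$ be optimal, and let $c_i^*\in C^*$ be nearest to $x_i$. Hidden constants are absolute unless subscripted. Running times count operations on real numbers.

Throughout, $k\ge2$, $d\ge3$ and $0<\varepsilon\le\ln(n/d)$. For $\varepsilon\le1$ the last condition excludes only $n<ed$, where the upper bounds are trivial. Put $\sigma=\nu/\sqrt n$. Since $\sigma\ge e^{-\varepsilon/2}$ and $n\ge d$,
$$\nu\ge\sqrt d\qquad\text{and}\qquad 1+\sigma\le2\nu/\sqrt d.\tag{1}$$

### 2.1 Local Differential Privacy

The users and the server share public coins, which include the server's coins. Each user also has private coins. Messages are finite strings, and the output is a function of the transcript and the public coins. A protocol is *$\varepsilon$-LDP* if, for every value of the public coins, changing one input changes the probability of each transcript by a factor of at most $e^\varepsilon$. Users may speak any number of times.

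### 2.2 Counts and Averages

The following tools are proved in Appendix A.1.

**Lemma 2.1.** *There is an $\varepsilon$-LDP randomizer that takes a label $u$ from a finite set and a value $v\in[-1,1]$, and sends $O(1+\varepsilon)$ bits. For any label $u'$ the server can then compute $X(u')$ with*
$$\mathbb E X(u')=v\cdot\mathbf 1[u'=u],\qquad |X(u')|\le4(1+\sigma),\qquad \mathbb E X(u')^2\le16\sigma^2\ \text{ if }u'\ne u.$$

**Lemma 2.2.** *Suppose each of at most $n$ users holds a label $u_i$, and is independently asked with probability $q$ to report $(u_i,1)$. Fix a label $u$, held by $f$ users. Let $\hat f=q^{-1}\sum_iX_i(u)$, summed over those asked. Then $\mathbb E(\hat f-f)^2\le32(\nu^2+f)/q$. Moreover, for $0<\eta\le1$, $1\le D\le d$ and $t\ge1$,*
$$\Pr\Big[|\hat f-f|>\eta f+t\cdot\frac{150\,\nu\sqrt D}{\eta q}\Big]\le2e^{-tD}.$$

**Lemma 2.3.** *Let $P_1,\dots,P_k$ be disjoint sets of users, each of whom knows her own set, and let $a_1,\dots,a_k\in\mathcal B$ be public anchors. There is a one-round $\varepsilon$-LDP protocol, in which each of these users is independently asked to speak with probability $1/2$, that returns $\hat x_1,\dots,\hat x_k\in\mathcal B$. If $P_\ell$ is nonempty and its points have mean $\bar x_\ell$, then*
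$$|P_\ell|^2\cdot\mathbb E\|\hat x_\ell-\bar x_\ell\|^2\le O(d)\Big(\nu^2+\sum_{i\in P_\ell}\|x_i-a_\ell\|^2\Big).$$

## 3. Cells and Their Counts

In this section the points lie in the unit ball of $\mathbb R^D$, where $3\le D\le d$. Put
$$\Gamma=k^{1-p/D}\sqrt D\,\nu\ \ge1.$$
Our first tool is a random partition, constructed in Appendix A.2. The property we add to ball carving is Item 3. Its exponent exceeds $p$, which lets us sum over all scales.

**Lemma 3.1.** *For every $R>0$ there are a random set $Z\subseteq\mathbb R^D$ and a random map $z:\mathbb R^D\to Z$ such that:*

1. *$\|z(x)-x\|\le R$ for all $x$.*
2. *For a random variable $T$ with $\mathbb ET\le2^{O(D)}$, every ball of radius $3R$ contains at most $T$ points of $Z$. Listing them, or evaluating $z$, takes time $T\cdot2^{O(D)}$. Sampling the map takes expected time $2^{O(D)}$.*
3. *For every $y\in\mathbb R^D$ and $\lambda\in[1,D]$ there is a random set $Q(y)$ with $\mathbb E|Q(y)|\le e^{D/\lambda}$ such that, for every $x$,*
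$$\Pr[z(x)\notin Q(y)]\le O\big((\sqrt\lambda\,\|x-y\|/R)^4\big).$$

We next describe how cells are counted. Let $J=\lceil\log_2n\rceil$ and $R_j=2^{-j}$ for $0\le j\le J$. Suppose each level $j$ has a public, possibly random, labeling $z_j:\mathcal B\to Z_j$ with
$$\mathbb E|Z_j|\le(C_02^j)^D,\tag{2}$$
where $C_0\ge9$ is an absolute constant. Fix $\eta\in(0,1/2]$ and define
$$j_0=\frac{\log_2k}{D},\quad b_j=1+|j-j_0|,\quad q_j=\frac1{8b_j^2},\quad t_j=b_j\ln(4C_0),\quad \tau_j=t_j\cdot\frac{150\,\nu\sqrt D}{\eta q_j}.$$
Then $\sum_jq_j\le\frac28\cdot\frac{\pi^2}6<\frac12$ and $\tau_j=O(b_j^3\nu\sqrt D/\eta)$.

Public coins independently assign each user to level $j$ with probability $q_j$, and to no level with the remaining probability. A user assigned to level $j$ reports $(z_j(x_i),1)$. Let $f_j(z)=|\{i:z_j(x_i)=z\}|$, and let $\hat f_j(z)$ be its estimate from Lemma 2.2. Call $z\in Z_j$ *heavy* if $\hat f_j(z)>2\tau_j$, and *light* otherwise. The *excess errors* are
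$$\xi_j(z)=\big(|\hat f_j(z)-f_j(z)|-\eta f_j(z)-\tau_j\big)_+,\qquad \Xi=\sum_jR_j^p\sum_{z\in Z_j}\xi_j(z).$$
Dropping indices, we always have $|\hat f-f|\le f/2+\tau+\xi$. Rearranging gives
$$\text{light: } f\le6\tau+2\xi;\qquad\text{heavy: } \hat f\le3f+2\xi\ \text{ and }\ f\le3\hat f+2\xi.\tag{3}$$

**Lemma 3.2.**

1. *$\mathbb E\,\Xi=O(\Gamma/\eta)$.*
2. *For every $V\ge1$, $\ \sum_jR_j^p\,\tau_j\min\{kV,(C_02^j)^D\}=O(V\Gamma/\eta)$.*
3. *The expected number of heavy labels at each level is at most $n+2k$.*

*Proof.* Since $2^{j_0D}=k$, inequality (2) gives
$$\mathbb E|Z_j|\cdot e^{-t_jD}\le k\,(C_02^{j-j_0})^D(4C_0)^{-b_jD}\le k\,2^{-b_jD}\le k\,8^{-b_j}.$$
Condition on the labelings. By Lemma 2.2, a label held by nobody is heavy with probability at most $2e^{-t_jD}$. This gives Item 3. Integrating the same tail bound gives
$$\mathbb E\,\xi_j(z)\le\frac{\tau_j}{t_j}\int_{t_j}^\infty2e^{-tD}\,dt\le2\tau_je^{-t_jD}.$$
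Now $R_j^p=k^{-p/D}2^{-p(j-j_0)}\le k^{-p/D}4^{b_j}$. Hence $\mathbb E\,\Xi\le O(\Gamma/\eta)\sum_jb_j^32^{-b_j}$, which proves Item 1.

As $D\ge3$, the minimum in Item 2 is at most $kV\min\{1,C_02^{j-j_0}\}^3$. So the sum is at most
$$O(V\Gamma/\eta)\sum_jb_j^3\,2^{-p(j-j_0)}\min\{1,C_02^{j-j_0}\}^3.$$
Since $1\le p\le2$, the $j$th term of this series is $O(b_j^32^{-b_j})$. ∎

## 4. Algorithms `HeavyCells` and `LiftedCenters`

We begin with a one-round algorithm for dimension $D$. Its running time is exponential in $D$, and we will use it with $D=O(\log k)$.

> **Algorithm `HeavyCells`**
>
> 1. **Forming cells.** For each level $j$, draw $z_j$ from Lemma 3.1 with $R=R_j$. Let $Z_j$ be the part of the corresponding set $Z$ inside $\mathcal B(0,2)$.
> 2. **Counting.** Collect the reports of Section 3, with $\eta=1/2$.
> 3. **Searching.** Let $H_0$ be the set of heavy points of $Z_0$. For $j\ge1$, let $H_j$ be the set of heavy points of $Z_j$ within distance $3R_j$ of $H_{j-1}$.
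> 4. **Covering.** Output the set $C$ given by Lemma 4.1 for the objectives
> $$\Phi_s(C)=\sum_jR_j^p\sum_{z\in H_j}\hat f_j(z)\cdot\mathbf 1[\mathrm{dist}(z,C)>sR_j].$$

Condition (2) follows from Lemma 3.1(2), because $(O(2^j))^D$ balls of radius $3R_j$ cover $\mathcal B(0,2)$. The next lemma is a weighted form of the rounding of Bajpai et al. (2021). Appendix A.3 contains a proof.

**Lemma 4.1.** *In time polynomial in $D$, $k$ and $\sum_j|H_j|$, one can find a nonempty $C\subseteq\mathcal B(0,2)$ with $|C|\le k$ such that $\Phi_{20}(C)\le\Phi_2(C')$ whenever $|C'|\le k$.*

The analysis compares $\Phi$ with the true cost in both directions.

**Claim 4.2.** $\Phi_2(C^*)\le6\,\mathrm{OPT}_S+2\Xi$.

*Proof.* If $\mathrm{dist}(z_j(x_i),C^*)>2R_j$, then $\mathrm{dist}(x_i,C^*)>R_j$. So (3) gives
$$\Phi_2(C^*)\le2\Xi+3\sum_i\ \sum_{j:\,R_j<\mathrm{dist}(x_i,C^*)}R_j^p.$$
The inner sum is at most $2\,\mathrm{dist}(x_i,C^*)^p$. ∎

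For the other direction, define the *light mass*
$$\mathcal L=\sum_jR_j^p\cdot|\{i:z_j(x_i)\text{ is light}\}|.$$

**Claim 4.3.** *The output satisfies $\mathrm{cost}_S(C)\le42^p\,(3\Phi_{20}(C)+2\Xi+\mathcal L+1)$.*

*Proof.* The points within distance $21R_J$ of $C$ cost at most $21^p$ in total. Let $x_i$ be any other point. Since $\mathrm{dist}(x_i,C)\le3$, there is a level $j$ with $21R_j<\mathrm{dist}(x_i,C)\le42R_j$. It suffices to account for $R_j^p$.

*Case (a): $z_j(x_i)\in H_j$.* This label is farther than $20R_j$ from $C$, so it is counted in $\Phi_{20}(C)$. By (3), the values $R_j^p$ of all such points sum to at most $3\Phi_{20}(C)+2\Xi$.

*Case (b): $z_j(x_i)\notin H_j$.* We have $\|z_{j'}(x_i)-z_{j'-1}(x_i)\|\le3R_{j'}$ for every $j'\ge1$. If $z_0(x_i),\dots,z_j(x_i)$ were all heavy, induction would put $z_j(x_i)$ in $H_j$. So one of them is light, and $x_i$ contributes at least $R_j^p$ to $\mathcal L$. ∎

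**Claim 4.4.** *For $\lambda\in[1,D]$, $\ \mathbb E\mathcal L\le O(\lambda^{p/2})\,\mathrm{OPT}_S+O(e^{D/\lambda}\Gamma)$.*

*Proof.* Let $Q_j=Z_j\cap\bigcup_{y\in C^*}Q(y)$, using the sets of Lemma 3.1(3) at level $j$. By (3),
$$\mathcal L\le\sum_i\sum_jR_j^p\,\mathbf 1[z_j(x_i)\notin Q_j]+6\sum_jR_j^p\tau_j|Q_j|+2\Xi.$$
We have $\mathbb E|Q_j|\le\min\{ke^{D/\lambda},(C_02^j)^D\}$. By Lemma 3.2, the last two terms have expectation $O(e^{D/\lambda}\Gamma)$.

Put $r_i=\sqrt\lambda\,\|x_i-c_i^*\|$. The expected contribution of $x_i$ to the first term is at most
$$\sum_{j:\,R_j\le r_i}R_j^p+O(1)\sum_{j:\,R_j>r_i}R_j^p\,(r_i/R_j)^4=O(r_i^p).$$
Summing over $i$ completes the proof. ∎

**Lemma 4.5.** *For every $\lambda\ge1$, the output of `HeavyCells` satisfies*
$$\mathbb E\,\mathrm{cost}_S(C)\le O(\lambda^{p/2})\,\mathrm{OPT}_S+O(e^{D/\lambda}\Gamma).$$
*With probability $0.99$, the running time is $\mathrm{poly}(n,k,2^D)$.*

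*Proof.* For $\lambda\le D$, combine Lemma 4.1, Claims 4.2–4.4 and Lemma 3.2(1). The case $\lambda>D$ follows from $\lambda=D$. Step 3 examines only $Z_0$ and the neighbors of heavy labels. So the time bound follows from Lemmas 3.1(2) and 3.2(3) and Markov's inequality. ∎

We now treat arbitrary dimension. Let $C_1\ge3$ be a sufficiently large absolute constant.

> **Algorithm `LiftedCenters`**
>
> 1. **Choosing the dimension.** Let $D=\min\{d,\lceil C_1\log_2k\rceil\}$. If $D=d$, return the output of `HeavyCells`.
> 2. **Clustering a projection.** Draw a public $D\times d$ matrix $\Pi$ with independent $N(0,1/D)$ entries. Let $y_i$ be the point of $\mathcal B(0,4)$ nearest to $\Pi x_i$. Run `HeavyCells` on $Y=(y_1,\dots,y_n)$, scaling by $1/4$ and back, and publish the result $C=\{c_1,\dots,c_k\}$. Let $P_\ell$ be the set of users for whom $c_\ell$ is the center nearest to $y_i$, breaking ties by index.
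> 3. **Averaging.** Let $G_2$ be the set of users who have not yet spoken. Apply Lemma 2.3 to the sets $P_\ell\cap G_2$ with all anchors $0$, obtaining $a_1,\dots,a_k$. If $p=2$, return these points.
> 4. **Refining.** Let $G_3$ be the set of users who have still not spoken. Apply Lemma 2.3 to the sets $P_\ell\cap G_3$ with anchors $a_\ell$, and return the result.

Assume for now that $D<d$, and let $K$ denote the output.

> **Event `PROJECTION`.** The map $\Pi$ preserves all distances within $C^*\cup\{0\}$ up to a factor $2$, and $\sum_i\|\Pi(x_i-c_i^*)\|^p\le100\,\mathrm{OPT}_S$.

This event has probability at least $0.98$, by the Johnson–Lindenstrauss lemma and Markov's inequality. In the next three claims we fix a matrix $\Pi$ for which it holds. Let $o_\ell\in C^*$ minimize $\|\Pi o_\ell-c_\ell\|$, and put
$$A=\sum_\ell\sum_{i\in P_\ell}\|x_i-o_\ell\|^p.$$

**Claim 4.6.** *$\mathrm{OPT}_Y\le100\,\mathrm{OPT}_S$ and $A=O(\mathrm{OPT}_S+\mathrm{cost}_Y(C))$.*

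*Proof.* Since $\Pi c_i^*\in\mathcal B(0,4)$, we have $\|y_i-\Pi c_i^*\|\le\|\Pi(x_i-c_i^*)\|$. This gives the first bound. For $i\in P_\ell$, the choice of $o_\ell$ gives
$$\|c_i^*-o_\ell\|\le2\|\Pi c_i^*-\Pi o_\ell\|\le4\|\Pi c_i^*-c_\ell\|\le4\|\Pi c_i^*-y_i\|+4\|y_i-c_\ell\|.$$
Add $\|x_i-c_i^*\|$, take $p$th powers, and sum. ∎

Let $G=G_2$ if $p=2$, and $G=G_3$ if $p=1$. Write $\mathrm{cost}_G$ for the cost on the points of these users.

**Claim 4.7.** $\mathbb E\,\mathrm{cost}_G(K)=O(\mathbb EA+k\sqrt d\,\nu)$.

*Proof.* Condition on Step 2. Suppose $P_\ell\cap G_2$ has $m>0$ points, with mean $\bar x$. By Lemma 2.3 and (1),
$$m\,\mathbb E\|a_\ell-\bar x\|^2\le\min\{4m,\ O(d\nu^2/m+d)\}=O(\sqrt d\,\nu).$$
Let $W_\ell=\sum_{i\in P_\ell\cap G_2}\|x_i-a_\ell\|^2$, which equals $\sum_{i\in P_\ell\cap G_2}\|x_i-\bar x\|^2+m\|a_\ell-\bar x\|^2$. The mean minimizes the sum of squared distances, and $\|x_i-o_\ell\|^2\le2\|x_i-o_\ell\|^p$. Therefore
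$$\mathbb E\sum_\ell W_\ell\le2A+O(k\sqrt d\,\nu).\tag{4}$$
This proves the claim for $p=2$.

For $p=1$, condition also on Step 3. Suppose $P_\ell\cap G_3$ has $m'>0$ points with mean $\bar x'$, and let $\hat x_\ell$ be the center returned for it. By Lemma 2.3,
$$m'\,\mathbb E\|\hat x_\ell-\bar x'\|\le O\big(\sqrt{d(\nu^2+W_\ell)}\big)\le O(\sqrt d\,\nu+d+W_\ell).$$
With sums over $P_\ell\cap G_3$, we also have $m'\|\bar x'-o_\ell\|\le\sum_i\|x_i-o_\ell\|$, and hence $\sum_i\|x_i-\bar x'\|\le2\sum_i\|x_i-o_\ell\|$. Add these bounds over $\ell$, and apply (1) and (4). ∎

The partition depends on who spoke in the first round, so $G$ is not a fresh sample of the sets $P_\ell$. We pass from $G$ to $S$ through the optimal clusters, which are fixed in advance.

**Claim 4.8.** $\mathbb E\,\mathrm{cost}_S(K)=O(\mathrm{OPT}_S+\mathbb E\,\mathrm{cost}_G(K)+k)$.

*Proof.* Users belong to $G$ independently, each with probability at least $1/4$. Let $U$ be an optimal cluster, with center $c^*$ and size $m\ge1$. By Chebyshev's inequality, $\Pr[|U\cap G|<m/8]\le16/m$. Each point costs at most $4$, so this event contributes $O(1)$ to the expected cost of $U$. Outside this event,
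$$m\,\mathrm{dist}(c^*,K)^p\le16\sum_{i\in U\cap G}\big(\|x_i-c^*\|^p+\mathrm{dist}(x_i,K)^p\big).$$
The cost of $U$ is at most $2\sum_{i\in U}\|x_i-c^*\|^p+2m\,\mathrm{dist}(c^*,K)^p$. Sum over the clusters. ∎

**Theorem 4.9.** *Let $p\in\{1,2\}$, $k\ge2$, $d\ge3$ and $0<\varepsilon\le\ln(n/d)$. Algorithm `LiftedCenters` is $\varepsilon$-LDP and can be run in time $\mathrm{poly}(n,d,k)$. Each user sends at most one message, of $O(1+\varepsilon)$ bits. There are at most two rounds for $k$-means and three for $k$-median, and only one if $d\le C_1\log_2k$. With probability at least $0.9$, for all $\lambda\ge1$,*
$$\mathrm{cost}_S(K)\le O(\lambda^{p/2})\cdot\mathrm{OPT}_S+O\Big(k^{1-p/d}\big(\sqrt d+2^{h/\lambda}\sqrt h\big)\,\nu\Big).$$

*Proof.* Public coins decide who speaks, and each user applies the randomizer of Lemma 2.1 at most once. This gives privacy and the communication bound.

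We have $D\le C_2h$ for an absolute constant $C_2\ge1$. Apply Lemma 4.5 with $2C_2\lambda$ in place of $\lambda$. Its additive term is then $O(k^{1-p/d}2^{h/\lambda}\sqrt h\,\nu)$. If $D=d$, this proves the stated bound in expectation.

If $D<d$, Claims 4.6–4.8 lose a constant factor and add $O(k\sqrt d\,\nu)$. In this case $k^{1/d}\le2$, so $k\le4k^{1-p/d}$. The stated bound again holds in expectation, conditioned on `PROJECTION`.

The algorithm does not depend on $\lambda$. Choose $\lambda$ minimizing the bound up to a factor $2$, and apply Markov's inequality with failure probability $0.05$. Finally, stop and output the origin if the time bound of Lemma 4.5 is exceeded. The total failure probability is at most $0.08$. ∎

**Remark 4.10.** For $\varepsilon\le1$, the failure probability can be reduced to $\beta$ at the price of one more round and a factor $O(\log^{3/2}(2/\beta))$ in the additive error. Run $N=\lceil\log_2(2/\beta)\rceil$ independent copies in parallel, each with budget $\varepsilon/(2N)$. For each output $K$, every user reports $\mathrm{dist}(x_i,K)^p/9$ through Lemma 2.1, again with budget $\varepsilon/(2N)$. By Hoeffding's inequality, all $N$ costs are estimated within $O(N^{3/2}\sqrt n/\varepsilon)$ with probability $1-\beta/2$. Return the output with the smallest estimate.

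## 5. Approaching the Non-Private Ratio

The counts of Section 3 also yield a coreset if the cells are nested cubes. The decomposition in the next proof is of the kind used by Dupré la Tour et al. (2024, Lemma 4.2).

**Lemma 5.1.** *Let $3\le D\le d$ and $0<\eta\le1/10$. For points in the unit ball of $\mathbb R^D$, there is a one-round $\varepsilon$-LDP protocol that outputs a weighted set $\mu$ in $\mathcal B$. With probability $0.98$, it runs in time $\mathrm{poly}(n,k,2^D)$ and every nonempty $C\subseteq\mathcal B$ with $|C|\le k$ satisfies*
$$|\mathrm{cost}_\mu(C)-\mathrm{cost}_S(C)|\le O(\eta)\,\mathrm{cost}_S(C)+\eta^{-O(D)}\Gamma.$$

*Proof.* The level-$j$ cells are the nonempty intersections of $\mathcal B$ with the half-open cubes of the grid of side $R_j/\sqrt D$. They are nested and have diameter at most $R_j$. By volume, a ball of radius $r\ge R_j$ meets at most $(9r/R_j)^D$ of them. In particular (2) holds, and we count the cells as in Section 3.

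The server visits all level-$0$ cells, and then the children of every visited heavy cell of level below $J$. The leaves of this forest partition $\mathcal B$. For a weighted set $\mu$ and a visited cell $Q$ of level $j$, put
$$\xi^\mu(Q)=\big(|\hat f_j(Q)-\mu(Q)|-\eta\mu(Q)-\tau_j\big)_+,\qquad\Xi^\mu=\sum_{Q\text{ visited}}R_j^p\,\xi^\mu(Q).$$
The server picks one point in each leaf. By linear programming, it finds nonnegative weights $\mu$ on these points, of total $n$, that minimize $\Xi^\mu$. Moving every input to the point of its leaf preserves all visited counts, so $\Xi^\mu\le\Xi^S\le\Xi$. By Lemma 3.2 and Markov's inequality, with probability $0.98$ the time bound holds and $\Xi=O(\Gamma/\eta)$.

Now fix $C$. Call a level-$j$ cell *far* if $\mathrm{dist}(Q,C)\ge R_j/\eta$. Descend every branch of the forest, stopping at the first cell that is far or is a leaf. The stopping cells partition $\mathcal B$.

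A stopping cell of level $j$ is a root or has a parent that is not far. So all its points are within $4R_j/\eta$ of $C$, and there are at most $k(36/\eta)^D$ such cells. Define
$$\Psi=\sum_{Q\text{ far and stopping}}\hat f_j(Q)\,\mathrm{dist}(Q,C)^p.$$

Let $\mu'\in\{S,\mu\}$, and let $w_Q$ be the contribution of a stopping cell $Q$ to $\mathrm{cost}_{\mu'}(C)$.

- If $Q$ is far, then $w_Q$ lies between $\mu'(Q)\,\mathrm{dist}(Q,C)^p$ and $(1+\eta)^p$ times this quantity. So it differs from its term in $\Psi$ by at most $4\eta w_Q+(4R_j/\eta)^p(\tau_j+\xi^{\mu'}(Q))$.
- If $Q$ is a light leaf that is not far, the calculation behind (3) gives $w_Q\le(4R_j/\eta)^p(6\tau_j+2\xi^{\mu'}(Q))$.
- The remaining stopping cells have level $J$. Together they contribute at most $n(4R_J/\eta)^p\le(4/\eta)^p$.

Summing, and using Lemma 3.2(2) with $V=(36/\eta)^D$, we get
$$|\mathrm{cost}_{\mu'}(C)-\Psi|\le4\eta\,\mathrm{cost}_{\mu'}(C)+\eta^{-O(D)}\Gamma.$$
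This holds for both choices of $\mu'$ with the same $\Psi$, and the lemma follows. ∎

**Theorem 5.2.** *Suppose the weighted non-private problem has a polynomial-time $\kappa$-approximation, where $\kappa=O(1)$, and fix $\alpha\in(0,1)$. There are polynomial-time $\varepsilon$-LDP protocols that, with probability $0.9$, have multiplicative error $(1+\alpha)\kappa$ and the following additive errors:*

1. *$O_{\alpha,d}(k^{1-p/d}\nu)$ in one round, for $p\in\{1,2\}$ and fixed $d\ge3$.*
2. *$O((k^{O_\alpha(1)}+k\sqrt d)\sqrt n/\varepsilon)$ in two rounds, for $k$-means with $\varepsilon\le1$.*

*Proof.* Let $\eta$ be a small constant multiple of $\alpha$. For Item 1, apply Lemma 5.1 with $D=d$, cluster $\mu$ non-privately, and project the centers onto $\mathcal B$.

For Item 2, the cost of a *partition* is the sum of squared distances to the means of its parts. We use Theorem 1.3 of Makarychev, Makarychev and Razenshteyn (2019). For $D$ a sufficiently large multiple of $\eta^{-2}\log(k/\eta)$, it states that with probability $0.99$ a Gaussian map $\Pi$ into $\mathbb R^D$ preserves the cost of every partition of $S$ into $k$ parts within a factor $1+\eta$. If $d\le D$, the protocol of Item 1 already suffices. Otherwise, define $y_i$ as in `LiftedCenters`.

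Put $v_i=x_i-c_i^*$. With probability $0.99$, all $\|\Pi c_i^*\|\le2$. Since $\|v_i\|\le2$, we then have
$$\|\Pi x_i-y_i\|=(\|\Pi x_i\|-4)_+\le\big|\|\Pi v_i\|-\|v_i\|\big|.$$
For $v\ne0$,
$$\mathbb E(\|\Pi v\|-\|v\|)^2\le\mathrm{Var}(\|\Pi v\|^2)/\|v\|^2=2\|v\|^2/D.$$
So, except with a further probability $0.01$, we have $\sum_i\|\Pi x_i-y_i\|^2\le\eta^2\,\mathrm{OPT}_S$.

The square root of a partition's cost is the norm of an orthogonal projection of the data matrix. Replacing $\Pi x_i$ by $y_i$ therefore changes it by at most $\eta\sqrt{\mathrm{OPT}_S}$. Hence every partition has the same cost on $S$ and on $Y$, up to a factor $1+O(\eta)$.

Run the protocol of Item 1 on $Y/4$ with budget $\varepsilon/2$. The induced partition has cost at most $(1+O(\eta))\kappa\,\mathrm{OPT}_S+k^{O_\alpha(1)}\sqrt n/\varepsilon$ on $S$. Estimate its means by Lemma 2.3, with all users, anchors $0$ and budget $\varepsilon/2$. As in Claim 4.7, this adds a nonnegative cost with expectation $O(k\sqrt{nd}/\varepsilon)$. Markov's inequality completes the proof. ∎

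## 6. A Lower Bound on the Additive Error

We plant $k-1$ random points, each held by about $\sqrt d\,\nu$ users. Guessing such a point succeeds with probability exponentially small in $d$, so we need an inequality that controls rare events.

Divergence bounds for sequential protocols go back to Duchi et al. (2018). For full interaction, we use the product form of transcripts, as do Joseph et al. (2019), together with the chord argument of Azuma (1967).

**Lemma 6.1.** *Let $\mu_0$ be a finitely supported distribution on $\mathcal B$ with mass at least $1/2$ at the origin. Obtain $\mu_1$ by moving mass $\rho\in(0,1/2]$ from the origin to a point $\theta\in\mathcal B$. Let $\mathbb P_b$ be the law of the public coins and transcript of an $\varepsilon$-LDP protocol on $n$ independent samples from $\mu_b$. Then every event $E$ satisfies*
$$\mathbb P_1(E)\le e^{n\rho^2/\sigma^2}\sqrt{\mathbb P_0(E)}.$$

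*Proof.* By Jensen's inequality we may fix the public coins. By privacy, all inputs have the same set of possible transcripts. Grouping messages by sender, the probability of a possible transcript $t$ has the form $\prod_ig_i(t,x_i)$. Privacy gives $0<g_i(t,x)\le e^\varepsilon g_i(t,x')$ for all $x,x'$. Define
$$\psi_i(t)=\frac{g_i(t,\theta)-g_i(t,0)}{\mathbb E_{x\sim\mu_0}\,g_i(t,x)}.$$
The denominator is at least $\inf_xg_i(t,x)$, and also at least $g_i(t,0)/2$. Hence $-u\le\psi_i\le v$, where $u=2(1-e^{-\varepsilon})$ and $v=e^\varepsilon-1$. Note that $uv=2/\sigma^2$.

For $I\subseteq[n]$, the product $\prod_{i\in I}(1+\rho\psi_i)$ is the likelihood ratio, relative to $\mathbb P_0$, when exactly the users in $I$ sample from $\mu_1$. It therefore has mean $1$ under $\mathbb P_0$. Induction on $|I|$ gives
$$\mathbb E_0\prod_{i\in I}\psi_i=0\qquad\text{for all }I\ne\emptyset.\tag{5}$$
From $(\psi_i+u)(v-\psi_i)\ge0$ we obtain
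$$0\le(1+\rho\psi_i)^2\le1+\rho^2uv+\big(2\rho+\rho^2(v-u)\big)\psi_i.$$
Multiply over $i$, expand, and apply (5). This gives
$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le(1+\rho^2uv)^n\le e^{2n\rho^2/\sigma^2}.$$
The lemma follows by Cauchy–Schwarz. ∎

**Theorem 6.2.** *Let $p\in\{1,2\}$, $k\ge2$, $n\ge2k$ and $0<\varepsilon\le\ln(n/d)$. Suppose that on every $S\in\mathcal B^n$, with probability $0.9$, an $\varepsilon$-LDP protocol outputs at most $k$ centers of cost at most $\gamma\,\mathrm{OPT}_S+\Delta$, where $\gamma<\infty$. Then*
$$\Delta=\Omega\big(k^{-p/d}\min\{n,\ k\sqrt d\,\nu\}\big).$$

*Proof.* Let $m=\min\{\sqrt d\,\nu,\ n/(2k)\}\ge1$, $\rho=m/n$, and $r=k^{-1/d}/(100e^2)$. Draw $\theta_1,\dots,\theta_{k-1}$ independently and uniformly from $\mathcal B$. Independently for each user, let her input be $\theta_\ell$ with probability $\rho$ for each $\ell$, and the origin otherwise. Then $\mathrm{OPT}_S=0$. Let $K$ be the output.

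Fix $\ell$, and consider the reference experiment in which the mass of $\theta_\ell$ is placed at the origin instead. There $K$ is independent of $\theta_\ell$. By volume, $\mathrm{dist}(\theta_\ell,K)\le r$ has probability at most $kr^d=(100e^2)^{-d}$.

We have $n\rho^2/\sigma^2=m^2/\nu^2\le d$. Apply Lemma 6.1 for each value of $(\theta_1,\dots,\theta_{k-1})$, and average using Jensen's inequality. In the real experiment this gives
$$\Pr[\mathrm{dist}(\theta_\ell,K)\le r]\le e^d(100e^2)^{-d/2}\le0.1.$$

The number of users holding $\theta_\ell$ is binomial with mean $m$. Its median is at least $\lfloor m\rfloor\ge m/2$. Call $\ell$ *missed* if at least $m/2$ users hold $\theta_\ell$ and $\mathrm{dist}(\theta_\ell,K)>r$. Each index is missed with probability at least $0.4$.

Consequently, with probability at least $1/3$, at least a tenth of the indices are missed. The cost is then at least $(k-1)mr^p/20$. The protocol fails with probability at most $0.1$, so $\Delta\ge(k-1)mr^p/20$. ∎

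A data-independent cover of $\mathcal B$ by $k$ balls of radius $3k^{-1/d}$ has cost $O(nk^{-p/d})$. Together with Theorem 4.9 at $\lambda=h$, this matches both terms of the minimum.

**Corollary 6.3.** *For $p\in\{1,2\}$, $k\ge2$, $d\ge3$, $n\ge2k$ and $0<\varepsilon\le\ln(n/d)$, the optimal additive error of $\varepsilon$-LDP protocols with finite multiplicative error and success probability $0.9$ is $\Theta(k^{-p/d}\min\{n,k\sqrt d\,\nu\})$.*

## Appendix A. Deferred Proofs

### A.1 Counts and Averages

*Proof of Lemma 2.1.* Let $M=\lceil e^\varepsilon\rceil$. Each user has her own public pairwise independent hash function $(\phi,s)$ from labels to $[M]\times\{\pm1\}$, with uniform values. She rounds $v$ to a random sign $\bar v$ with mean $v$. She then sends $(\phi(u),s(u)\bar v)$ with probability $e^\varepsilon/N$, and each other pair with probability $1/N$, where $N=e^\varepsilon+2M-1\le4e^\varepsilon$. This is $\varepsilon$-LDP.

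On receiving $(\phi',s')$, the server sets
$$X(u')=\frac N{e^\varepsilon-1}\,\mathbf 1[\phi'=\phi(u')]\,s'\,s(u').$$
Then $\mathbb EX(u)=v$ and $|X(u')|\le4e^\varepsilon/(e^\varepsilon-1)\le4(1+\sigma)$. For $u'\ne u$, the message is independent of $(\phi(u'),s(u'))$. So $X(u')$ has mean zero and second moment $N^2/(M(e^\varepsilon-1)^2)\le16\sigma^2$. ∎

*Proof of Lemma 2.2.* The error $\hat f-f$ is a sum of independent centered variables, one per user. By (1), each is bounded in absolute value by $5(1+\sigma)/q\le10\nu/(q\sqrt d)$. Their total variance is at most
$$\big(16\sigma^2(n-f)+16(1+\sigma)^2f\big)/q\le32(\nu^2+f)/q.$$
Let $y$ be the deviation in the statement. Using $f\le y/\eta$ and $\nu\ge\sqrt d$, Bernstein's inequality bounds the probability by
$$2\exp\Big(-\frac{y^2}{64\nu^2/q+71\nu y/(\eta q\sqrt d)}\Big)\le2\exp\Big(-\min\Big\{\frac{qy^2}{128\nu^2},\ \frac{\eta q\sqrt d\,y}{142\nu}\Big\}\Big).$$
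Both terms of the minimum are at least $tD$. ∎

*Proof of Lemma 2.3.* Each user is assigned a counting task with probability $1/4$, a vector task with probability $1/4$, and no task otherwise. In the counting task she reports the index of her set. This gives an estimate $\hat m$ of $m=|P_\ell|$ as in Lemma 2.2.

In the vector task, user $i\in P_\ell$ sets $v_i=x_i-a_\ell$. Let $\rho_i$ be the least element of $\mathcal R=\{2,1,\frac12,\dots,2^{-J}\}$ that is at least $\|v_i\|$. Then $\rho_i\le2\|v_i\|+1/n$. With a public $g_i\sim N(0,I_d)$, she reports the label $(\ell,\rho_i)$ and the value $\mathrm{sign}\langle g_i,v_i\rangle\cdot\|v_i\|/\rho_i$.

Fix $\ell$. For every user $i$ with the vector task, let
$$V_i=4\sqrt{\pi/2}\;g_i\sum_{\rho\in\mathcal R}\rho\,X_i(\ell,\rho),$$
and let $V_i=0$ for the others. Since $\mathbb E[g\,\mathrm{sign}\langle g,v\rangle]\,\|v\|=\sqrt{2/\pi}\,v$, we have $\mathbb EV_i=v_i\mathbf 1[i\in P_\ell]$.

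Conditioned on $g_i$, Minkowski's inequality bounds the $L^2$ norm of the sum over $\rho$ by $16\sigma+4\rho_i\mathbf 1[i\in P_\ell]$. Put $\hat s=\sum_iV_i$, $s=m(\bar x_\ell-a_\ell)$ and $W=\sum_{i\in P_\ell}\|v_i\|^2$. Independence across users gives
$$\mathbb E\|\hat s-s\|^2=O(d)(\nu^2+W).$$

The output $\hat x_\ell$ is the projection of $a_\ell+\hat s/\hat m$ onto $\mathcal B$ if $\hat m>0$, and $a_\ell$ otherwise. When $\hat m\ge m/2$,
$$m\|\hat x_\ell-\bar x_\ell\|\le2\|\hat s-s\|+2|\hat m-m|\cdot\|\bar x_\ell-a_\ell\|.$$
The last term has second moment $O(\nu^2+m)\|\bar x_\ell-a_\ell\|^2=O(\nu^2+W)$, because $m\|\bar x_\ell-a_\ell\|^2\le W$.

The case $\hat m<m/2$ contributes at most $4m^2\Pr[\hat m<m/2]$. This is $O(\nu^2)$ if $m<9600\nu$. Otherwise, Lemma 2.2 with $D=1$ and $\eta=q=1/4$ bounds it by $8m^2e^{-m/(9600\nu)}=O(\nu^2)$. ∎

### A.2 Ball Carving

*Proof of Lemma 3.1.* Rescale so that $R=\sqrt D$. By volume, the number $N$ of integer points in $\mathcal B(0,6R)$ is $2^{O(D)}$. Take a prime $M\in(2N,4N]$ and a uniform $w\in\mathbb Z_M^D$, and put
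$$L=\{u\in\mathbb Z^D:\langle w,u\rangle\equiv0\pmod M\}.$$
Since $M>6R$, each nonzero integer point of $\mathcal B(0,6R)$ lies in $L$ with probability $1/M$. Resample $w$ until none does, which takes at most two trials in expectation. Now $L$ has index $M$ and minimum distance greater than $6R$.

Draw $s_1,s_2,\dots$ independently and uniformly from $[0,M)^D$. Each coset $s_t+L$ meets a given ball of radius at most $3R$ in at most one point. Conditioned on existing, this point is uniform in the ball. Let $z(x)$ be the point in $\mathcal B(x,R)$ of the first coset that meets this ball.

Let $T$ be the first time at which the cosets have met every unit cube of the integer grid. Modulo $L$ there are $M$ such cubes, so $\mathbb ET\le M^2$. A unit cube has diameter $R$, so $z$ takes values in $Z=\bigcup_{t\le T}(s_t+L)$. The points of $Z$ in a ball of radius $3R$ can be listed by testing $2^{O(D)}$ integer vectors for each $t$. This proves Items 1 and 2.

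For Item 3, define $R_\pm^2=R^2(1\pm\frac1{2\lambda})$. Let $t^*$ be the first time a coset meets $\mathcal B(y,R_-)$, and let $y+u'$ be the meeting point. Let $Q(y)$ consist of the points of the first $t^*$ cosets in $\mathcal B(y,R_+)$. Its size is geometric, with mean
$$(R_+/R_-)^D=\exp\big(D\,\mathrm{artanh}\tfrac1{2\lambda}\big)\le e^{D/\lambda}.$$

Let $r=\|x-y\|$. We may assume $r^2\le R^2/(4\lambda)$, as otherwise the bound is trivial. The vector $u=z(x)-x$ is uniform in $\mathcal B(0,R)$, and $u'$ is uniform in $\mathcal B(0,R_-)$. Suppose that
$$\langle u,x-y\rangle\le\frac{R^2}{8\lambda}\qquad\text{and}\qquad\langle u',y-x\rangle\le\frac{R^2}{8\lambda}.\tag{6}$$
The first inequality gives $\|z(x)-y\|^2\le R^2+r^2+R^2/(4\lambda)\le R_+^2$. The second gives $\|y+u'-x\|^2\le R_-^2+r^2+R^2/(4\lambda)\le R^2$, so $z(x)$ comes from one of the first $t^*$ cosets. Thus (6) implies $z(x)\in Q(y)$.

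Each inner product in (6) has fourth moment at most $3R^4r^4/D^2$. By Markov's inequality, (6) fails with probability $O(\lambda^4r^4/(D^2R^4))$. Since $\lambda\le D$, this is $O(\lambda^2r^4/R^4)$. ∎

### A.3 Rounding the Covering Objective

*Proof of Lemma 4.1, following Bajpai et al. (2021).* Regard each $z\in H_j$ as an item $v$, with center $z_v=z$, radius $r_v=2R_j$ and weight $\omega_v=R_j^p\hat f_j(z)>0$. Let $F$ be the set of item centers, and let $F_v=F\cap\mathcal B(z_v,2r_v)$. Solve the linear program
$$\max\sum_v\omega_v\min\{1,y(F_v)\}\quad\text{subject to}\quad y\in\mathbb R_{\ge0}^F,\ \ y(F)\le k,$$
and call its value $U$.

Say that a point $c$ *covers* $v$ if $\|c-z_v\|\le r_v$. Given $C'$, replace each $c\in C'$ that covers some item by the center of a smallest-radius item it covers. The new set meets $F_v$ for every item $v$ covered by $C'$. So $U$ is at least the weight covered by $C'$.

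For each radius separately, repeat the following until no item of that radius remains. Choose as a *leader* a remaining item $u$ with the largest $y(F_u)$. Remove all remaining items $v$ of that radius with $F_v\cap F_u\ne\emptyset$, including $u$, and let $\omega'_u$ be their total weight. Leaders of equal radius have disjoint sets $F_u$, and $\sum_u\omega'_u\min\{1,y(F_u)\}\ge U$.

Form an acyclic graph on the leaders, with an arc $u\to u'$ whenever $r_u>r_{u'}$ and $F_u\cap F_{u'}\ne\emptyset$. For each $f\in F$, the leaders with $f\in F_u$ form a path. Sending $y_f$ units along it gives a flow of total value at most $k$, with $y(F_u)$ units passing through $u$.

Reward the first unit through $u$ at rate $\omega'_u$. This is modeled by two parallel arcs, one rewarded and of capacity one, the other unrewarded and unbounded. By integrality of minimum-cost flow, we can find at most $k$ paths whose union has $\omega'$-weight at least $U$. Let $C$ consist of the centers of their last vertices, or of the origin if there are no paths.

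Adjacent leaders $u,u'$ are within distance $2r_u+2r_{u'}$, and radii at least halve along a path. So a leader $u$ on a chosen path is within $6r_u$ of $C$, and the items it removed are within $10r_u$. Thus items of total weight at least $U$ lie within $10r_v=20R_j$ of $C$. Taking complements gives $\Phi_{20}(C)\le\Phi_2(C')$. ∎
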